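# What Is Foresight Worth in Spot and Future Carbon Markets? Optimal Forecast-Free Offloading for Every Price Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge operator covers the emissions of its machine learning tasks with carbon emission rights (CER), bought on the spot market or more cheaply through futures. We ask how closely an operator with no forecast can match a clairvoyant one, in both accuracy loss and spending, on arbitrary inputs. For every curve of futures prices we define an explicit steepness index $\varepsilon^*$ and prove that the best possible factor is $1+\Theta(\varepsilon^*)$, with universal constants. This holds for divisible tasks whenever running contracts can be traded, and under purely advance trading when the curve is gradual. With only two timescales and advance trading, futures give essentially no worst-case benefit. If the same discount is spread over maturities up to $T$, the factor falls to $1+\Theta(\log\log T/\log T)$. The theorem also determines, up to a constant, the randomized competitive ratio of the parking permit problem for each individual menu. For indivisible tasks, a second algorithm matches the clairvoyant's accuracy with a budget premium of $O(\varepsilon^*)$ per slot.

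## I. Introduction

An inference task can run on a small model at a low-carbon edge server or on a more accurate model in a carbon-intensive cloud. Ma, Zhou, Zhang and Chen [1] coupled this choice to the purchase of CER under a long-term budget. Their operator buys futures for a whole frame of slots and covers any shortfall on the spot market. Their aim is to exploit both markets without future information.

The algorithm of [1] sizes each futures purchase from the first slot of the frame, and its analysis is a stochastic drift argument. Workload and carbon intensity, however, need not be stationary. This leaves a basic question open: *on arbitrary inputs, how much of the futures discount can be captured without a forecast, and which property of the market decides this?*

In the two-timescale market the answer is almost none (Section VI-A). It is natural to list more maturities, but existing theory is discouraging. Buying among $n$ contract lengths contains the parking permit problem, whose competitive ratio grows as $\log n$ [6], [7]. That bound describes the worst menu and does not determine what happens in a given market. We determine it, and find that the ratio can tend to one as maturities are added. Our contributions are as follows.

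1. **A characterization for every price curve.** The optimal factor is $1+\Theta(\varepsilon^*)$ (Theorem 3). The constants multiply the excess over one, so the result is informative both when foresight is nearly worthless and when it is very valuable.
2. **A multi-timescale queueing algorithm.** The upper bound is attained by a deterministic cascade of virtual queues, one for each maturity it uses. A Lyapunov queue enforces the budget.
3. **Indivisible tasks and fluctuating prices.** A second algorithm loses no accuracy against the clairvoyant. Its budget premium is governed by the cost of rolling over shorter contracts (Theorem 4).

Section II discusses related work and Section III gives the model. Section IV presents the algorithms, Section V their guarantees, and Section VI the consequences for specific markets. Section VII concludes. The main proofs are in the appendices.

## II. Related Work

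Two-timescale Lyapunov control was developed by Yao et al. [2] and applied to carbon markets in [1]. Jiang [3] obtains square-root regret for two-stage problems with long-term constraints under i.i.d. inputs, with extensions to corruptions and predictions. These works do not compete with a clairvoyant on arbitrary inputs. Our budget benchmark and drift argument follow Neely's universal scheduling [4]. Some restriction on the benchmark's spending pattern is needed in general [5].

The closest work concerns the parking permit problem. Meyerson [6] proved that the randomized ratio with $n$ permit types is $\Theta(\log n)$. Coester and Turoczy [7] sharpened this to $\ln n+\ln\ln n+O(1)$. Both results are worst-case over menus. Price-dependent optimal ratios are known for a single reservation type [8] and for multislope ski rental, where purchases do not expire [9]. We know of no earlier characterization for general menus of expiring contracts.

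Several ingredients are borrowed. Exponential purchase rules are standard in primal-dual algorithms [10]. Switching to an alternative at almost no loss against a default, and stacking such switches across timescales, is due to Kapralov and Panigrahy [11] and Daniely and Mansour [12]. Slicing demand into layers is standard in provisioning [13]. Our hard inputs refine the recursive random instances of [6]. The new elements are the index $\varepsilon^*$ and the calibration of both bounds to an arbitrary curve.

## III. System Model and Problem Formulation

### A. System Model

There are $K$ frames of $T=2^L$ slots. For $0\le\ell\le L$, the *level-$\ell$ periods* are the aligned blocks of $2^\ell$ slots. One unit of the contract on a period delivers one unit of CER in each of its slots, and unused CER expires. It costs $p_\ell$ per slot, or $c_\ell=2^\ell p_\ell$ in total. Level $0$ is the spot market, and $p_0=1$.

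Under the *advance rule*, futures must be ordered before their period begins. Under the *late rule*, a contract may also be bought during its period, at full price, after the current slot is seen. The rule of [1], which reveals the first slot, lies between the two. We assume
$$1\le p_\ell/p_{\ell+1}\le 2. \tag{1}$$
Under the late rule this loses no generality. Any menu can be *completed* by replacing $c_\ell$ with $\min_j c_j\max\{1,2^{\ell-j}\}$ over the listed levels $j$, and this changes neither the online nor the offline problem. A curve is *gradual* if every ratio in (1) is at most $3/2$.

Slot $t$ reveals a nonempty compact set $X_t\subseteq[0,1]^2$. It consists of the pairs (accuracy loss, emission) of the offloading decisions that respect the server capacities. This set is finite for indivisible tasks and convex for divisible tasks, as in the linear relaxation of [1]. An operator holding $y_t$ units chooses $(A,G)\in X_t$ and buys $(G-y_t)^+$ on the spot. We assume access to a solver for this single-slot choice. The input is arbitrary and fixed in advance.

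More than one unit of a contract is useless, so we may assume that spending per frame is at most $(L+1)T$.

### B. Online Control Problem

Let $A_f$ and $S_f$ be the loss and the spending in frame $f$. A *$(B,W)$-plan* is a clairvoyant schedule that spends at most $WB$ in each successive block of $W$ frames. Write $A_f^*$ and $S_f^*$ for its loss and spending.

**P1.** The pair $(\rho,\Gamma)$ is *achievable* if, for all $B>0$ and $W\ge1$, there are online policies that satisfy
$$\frac1K\,\mathbb E\sum_f A_f\le\frac{\rho}{K}\sum_f A_f^*+o(1),\qquad \frac1K\,\mathbb E\sum_f S_f\le\rho B+\Gamma+o(1)$$
for every input and every $(B,W)$-plan. The errors vanish uniformly as $K\to\infty$ through multiples of $W$.

Let $\rho_{\rm late}$ and $\rho_{\rm adv}$ be the infima of the $\rho$ for which $(\rho,0)$ is achievable with divisible tasks under the two rules.

### C. Steepness of a Price Curve

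An *$\varepsilon$-drop* is an interval of levels $[a,b]$ with $p_a\ge(1+\varepsilon)p_b$. Its *weight* is
$$\exp\!\big(-\min\{\varepsilon,1\}\,2^{\,b-a}\big).$$
An *$\varepsilon$-chain* is a sequence of $\varepsilon$-drops $[a_i,b_i]$ with $b_i\le a_{i+1}$ and $c_{b_{i+1}}\ge2c_{b_i}$. Let $\Phi(\varepsilon)$ be the largest total weight of an $\varepsilon$-chain. It is nonincreasing in $\varepsilon$ and can be found by a longest-path computation. The *steepness index* is
$$\varepsilon^*=\inf\{\varepsilon>0:\ \Phi(\varepsilon)\le1/2\}.$$
Informally, the weight of a drop is the probability with which a hard input lets the clairvoyant gain a factor $1+\varepsilon$ there. The index is the largest gain that some drop is likely to deliver.

## IV. Multi-Timescale Online Algorithms

### A. Problem Transformation

For a multiplier $\lambda>0$, put
$$g_t(y)=\min_{(A,G)\in X_t}\big\{A/\lambda+(G-y)^+\big\}.$$
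This function is nonnegative, nonincreasing, $1$-Lipschitz and constant for $y\ge1$. It is convex when $X_t$ is convex.

**P2.** Within one frame, minimize the contract payments plus $\sum_t g_t(y_t)$. Write $\mathrm{OPT}$ for the offline optimum.

> **Algorithm 1 (budget queue).** Fix $V>0$ and set $Q_1=0$. In frame $f$, run a routine for P2 with $\lambda=Q_f/V$. If $Q_f=0$, buy no futures and minimize the loss. Then set $Q_{f+1}=(Q_f+S_f-\rho B-\Gamma)^+$.

**Theorem 1.** (i) Let $\rho\ge1$ and $\Gamma\ge0$. Suppose that the routine always has expected cost at most $\rho\,\mathrm{OPT}+\Gamma$. Put $D=\max\{(L+1)T,\ \rho B+\Gamma,\ \rho WB\}$. Then the two errors of Algorithm 1 in P1 are at most
$$\frac{WD^2}{2V}\qquad\text{and}\qquad\sqrt{\frac{WD^2+2\rho TV}{K}}.$$
Taking $V=\sqrt K$ shows that $(\rho,\Gamma)$ is achievable.

(ii) Suppose that $(\rho,\Gamma)$ is achievable. Then, for every finitely supported distribution of frames, the infimum of the expected online cost in P2 with $\lambda=1$ is at most $\rho\,\mathbb E\,\mathrm{OPT}+\Gamma$.

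The proof is in Appendix A. For divisible tasks, P2 reduces further to a problem about one unit of CER.

**P3.** *Rents* $z_t\in[0,1]$ arrive online. Minimize the contract payments plus $\sum_t z_t(1-y_t)^+$. The benchmark is the cheapest family of disjoint periods, which pays for its contracts and for the rents it leaves uncovered.

**Lemma 1.** Suppose that a deterministic rule for P3 costs at most $\rho$ times the benchmark. For each $h\in[0,1]$, run a copy on the rents $z_t(h)=-g_t'(h)$, using right derivatives, and buy the integral of the copies' orders. If every $g_t$ is convex, the resulting cost in P2 is at most $\rho\,\mathrm{OPT}$.

The proof is also in Appendix A. For piecewise linear $g_t$, copies between consecutive breakpoints coincide, so finitely many suffice.

### B. Queue Cascade for P3

Choose $\delta\in(0,1]$ and a set $\mathcal A\subseteq\{1,\dots,L\}$ of *active* levels, such that $c_\ell$ at least doubles from each active level to the next. Choose weights $\pi_\ell\in(0,1]$, and put
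$$\eta=\frac{\delta}{1+\delta},\qquad \varphi_\ell(u)=\pi_\ell(e^{\eta u}-1),\qquad U_\ell=\frac1\eta\ln\Big(1+\frac1{\pi_\ell}\Big).$$
Thus $\varphi_\ell(U_\ell)=1$.

> **Algorithm 2 (queue cascade, late rule).**
> 1. At the start of the frame, set all $u_\ell=x_\ell=0$.
> 2. In slot $t$, set $r\leftarrow z_t$. For $\ell\in\mathcal A$ in increasing order, perform the updates
> $$u_\ell\leftarrow\min\{U_\ell,\ u_\ell+r/c_\ell\},\quad \Delta_\ell\leftarrow\varphi_\ell(u_\ell)-x_\ell,\quad x_\ell\leftarrow\varphi_\ell(u_\ell),\quad r\leftarrow c_\ell\Delta_\ell+(1-x_\ell)r.$$
> 3. For each $\ell\in\mathcal A$, buy $\Delta_\ell\prod_{j\in\mathcal A,\,j>\ell}(1-x_j)$ units of the current level-$\ell$ contract.
> 4. When a level-$\ell$ period ends, set $x_\ell\leftarrow0$ and $u_\ell\leftarrow(u_\ell-1-\delta)^+$.

Each queue fills with the bill that the shorter maturities would have produced. It drains at slightly more than its own contract price. The backlog survives the expiry of a contract, so the cost of learning that a maturity is worthwhile is shared among many consecutive contracts.

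### C. Indivisible Tasks and Fluctuating Prices

Now let each period $I$ have its own price $P_I\in[0,1]$ per unit and slot, revealed online. In the definition of $g_t$, the spot term becomes $P_t(G-y)^+$. No convexity is assumed.

Fix $k\ge1$, a set $\mathcal A\subseteq\{1,\dots,L-k\}$, and the grid $\mathcal Y=\{0,2^{-k},\dots,1\}$. For each active level $\ell$ and each *base* $v\in\mathcal Y$, keep a copy of the exponential-weights algorithm. Its actions are the targets $y\in\mathcal Y$ with $y\ge v$. It plays one round per level-$\ell$ period and restarts every $2^k$ rounds.

> **Algorithm 3 (advance rule).**
> 1. Before an active level-$\ell$ period $I$ begins, with higher levels acting first, let $v$ be the holding from higher levels. Draw $y$ from copy $(\ell,v)$ and buy $y-v$ units.
> 2. After $I$ ends, with lower levels acting first, give every copy $(\ell,v)$ the losses
> $$\Lambda_I(v,y)=P_I|I|(y-v)+\sum_J C_J(y).$$
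> Here $J$ ranges over the subperiods of $I$ at the next lower level of $\mathcal A\cup\{0\}$. For a slot, $C_t(y)=g_t(y)-g_t(1)$. For an active period, $C_I(v)$ is the mean of $\Lambda_I(v,\cdot)$ under the distribution that its copy used in that period.

## V. Performance Analysis

### A. Cost of the Cascade

Put $H_0=0$, and $H_\ell=U_\ell+2/\eta$ for $\ell\in\mathcal A$.

**Theorem 2.** Let $\mathcal I$ be a family of disjoint periods that leaves total rent $Z$ uncovered. Assign to each $I\in\mathcal I$ a level $\tau(I)\in\mathcal A\cup\{0\}$ no higher than its own. Then Algorithm 2 costs at most
$$\prod_{\ell\in\mathcal A}(1+\pi_\ell)\cdot\Big[Z+\sum_{I\in\mathcal I}\big((1+\delta)\,p_{\tau(I)}|I|+H_{\tau(I)}c_{\tau(I)}\big)\Big].$$

The proof is in Appendix B. The cascade imitates each long contract by rolling over shorter ones, and it pays for learning only once per long contract.

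### B. The Optimal Factor

**Theorem 3.** There is a universal constant $C$ such that every price curve satisfying (1) has
$$1+\frac{\varepsilon^*}{1024}\ \le\ \rho_{\rm late}\ \le\ 1+C\varepsilon^*.$$
If the curve is gradual, then also $\rho_{\rm late}\le\rho_{\rm adv}\le1+C\varepsilon^*$.

More generally, if $\theta=\max_\ell p_\ell/p_{\ell+1}<2$, then $\rho_{\rm adv}\le\frac{\theta}{2-\theta}(1+C\varepsilon^*)$. The upper bounds are deterministic. The lower bound holds for randomized policies, and for indivisible tasks as well.

The upper bounds are proved in Appendix C and the lower bound in Appendix D.

### C. Performance with Indivisible Tasks

For a level-$b$ period $I$, let $\tau(I)$ be the largest active level that is at most $b-k$, or $0$ if there is none. Let $\bar P_I$ be the mean price of the level-$\tau(I)$ subperiods of $I$. The *roll premium* of a frame is $\omega=\max_I(\bar P_I-P_I)^+$.

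**Theorem 4.** (i) For arbitrary $X_t$ and prices, Algorithm 3 has expected cost at most $\mathrm{OPT}+\Gamma$, where
$$\Gamma=T\Big(\omega+(|\mathcal A|+1)\sqrt{k2^{-k}}\Big).$$

(ii) For every fixed curve satisfying (1), the pair $(1,O(\varepsilon^*T))$ is achievable under the advance rule with indivisible tasks.

(iii) If the curve is gradual and $\varepsilon^*\le1$, no pair $(1,\Gamma)$ with $\Gamma<\varepsilon^*Tp_L/16$ is achievable, even under the late rule.

The proof is in Appendix E. For gradual curves with a bounded total discount $1/p_L$, the budget premium needed to match the clairvoyant's accuracy is therefore $\Theta(\varepsilon^*)$ per slot.

## VI. Performance Evaluation

We evaluate the optimal factor analytically in four settings.

### A. Two Timescales

Suppose, as in [1], that only the spot market and frame-long futures exist. Let the futures cost $1/\sigma$ per slot and be ordered no later than the first slot. Then *the best factor lies between $(1-1/T)\sigma$ and $\sigma$*.

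Buying only on the spot attains $\sigma$. For the lower bound, let the first slot have rent $0$. With probability $1/\sigma$ all other slots have rent $1$, and otherwise they have rent $0$. Appendix D shows how rents arise from tasks. A unit of futures costs $T/\sigma$ and saves only $(T-1)/\sigma$ in expectation. Every online policy thus pays at least $(T-1)/\sigma$, while $\mathbb E\,\mathrm{OPT}\le T/\sigma^2$. Theorem 1(ii) gives the claim.

### B. A Fixed Discount Spread over Many Maturities

Fix $\sigma>1$, let $p_\ell=\sigma^{-\ell/L}$, and let $L\to\infty$. Then, under both rules,
$$\rho=1+\Theta\Big(\frac{\log L}{L}\Big)=1+\Theta\Big(\frac{\log\log T}{\log T}\Big).$$
To see this, take $\varepsilon=\gamma\ln\sigma\cdot(\log_2L)/L$. The shortest $\varepsilon$-drop spans $k=(\gamma+o(1))\log_2L$ levels, so $\varepsilon2^k=L^{\gamma-1+o(1)}$. For $\gamma<1$, one drop has weight tending to $1$. For $\gamma>1$, we have $\Phi(\varepsilon)\le L\exp(-\varepsilon2^k)\to0$.

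No curve with $p_L=1/\sigma$ does better in order. Split the levels into $\lceil L/k\rceil$ intervals of at most $k=\lfloor\frac12\log_2L\rfloor$ steps. One of them is an $\varepsilon$-drop with $\varepsilon=\ln\sigma/\lceil L/k\rceil$, and its weight tends to $1$.

### C. Power-Law Prices

Fix $0<\alpha<1$ and let $p_\ell=2^{-\alpha\ell}$. Then, under both rules,
$$\rho=\Theta\big((\log L)^\alpha\big)=\Theta\big((\log\log T)^\alpha\big).$$
For large $\varepsilon$, the shortest drop spans $k$ levels, where $2^k$ lies between $(1+\varepsilon)^{1/\alpha}$ and twice that value. Consecutive shortest drops form a chain. Hence $\lfloor L/k\rfloor e^{-2^k}\le\Phi(\varepsilon)\le Le^{-2^k}$, and $\Phi$ crosses $1/2$ when $2^k=\Theta(\log L)$.

### D. The Parking Permit Problem

In the problem of [6], permits of given durations and prices may start on any day, and every day with demand must be covered. Round each duration down to a power of two, complete the curve, and compute $\varepsilon^*$.

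**Corollary 1.** For every menu, the optimal randomized competitive ratio of the parking permit problem is $\Theta(1+\varepsilon^*)$, with universal constants.

*Proof.* A permit whose duration lies in $[2^\ell,2^{\ell+1})$ can cover a level-$\ell$ period, and it meets at most three of them. So alignment changes the ratio by a factor of at most $3$.

The aligned problem is P3 with rents in $\{0,1\}$. To make Algorithm 2 integral, draw an independent uniform threshold for each period. Buy its permit when $x_\ell$ first exceeds the threshold, unless a higher level has exceeded its own. The expected cost in each slot is the final value of $r$, which is the quantity bounded in Appendix B. For the lower bound, the instances of Appendix D with $\varepsilon\ge64$ have rents in $\{0,1\}$. Repeating them absorbs any additive constant. ∎

This recovers the $O(\log n)$ bound for $n$ listed types. In a completed curve, $p_{j+1}<p_j$ forces $c_{j+1}$ to be a listed price. So a chain has at most $2n$ drops, and $\Phi(\varepsilon)\le2ne^{-(1+\varepsilon)}$ for $\varepsilon\ge1$.

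## VII. Conclusion

The worst-case value of a forecast in spot and future carbon markets is determined by the steepness of the price curve. A single steep discount cannot be exploited safely. A gradual one can be exploited almost fully on every input.

Three cases remain unresolved. We have not characterized the advance rule for all curves that are not gradual. For indivisible tasks our upper bound is additive, and it is proved tight only for gradual curves with bounded total discount. For fluctuating prices we give an upper bound but no characterization.

## Appendix A. Proofs of Theorem 1 and Lemma 1

**Theorem 1(i).** Multiplying the routine's guarantee by $Q_f=\lambda V$ gives
$$\mathbb E[VA_f+Q_fS_f\mid Q_f]\le\rho(VA_f^*+Q_fS_f^*)+Q_f\Gamma.$$
This also holds when $Q_f=0$. Since $|S_f-\rho B-\Gamma|\le D$, we obtain
$$\mathbb E\big[\tfrac12Q_{f+1}^2-\tfrac12Q_f^2+VA_f\big]\le\tfrac12D^2+\rho VA_f^*+\rho(S_f^*-B)\,\mathbb EQ_f.$$
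In a block starting at $f_0$, we have $|Q_f-Q_{f_0}|\le(f-f_0)D$, $|\rho(S_f^*-B)|\le D$ and $\sum_f(S_f^*-B)\le0$. The last terms therefore sum to at most $W(W-1)D^2/2$ over the block. Summing over all blocks gives
$$\tfrac12\mathbb EQ_{K+1}^2+V\,\mathbb E\sum_fA_f\le\rho V\sum_fA_f^*+\tfrac12KWD^2.$$
This is the loss bound. As $A_f^*\le T$, it also gives $\mathbb EQ_{K+1}\le\sqrt{K(WD^2+2\rho TV)}$. Finally, $\sum_fS_f\le K(\rho B+\Gamma)+Q_{K+1}$.

**Theorem 1(ii).** For each frame in the support, fix an optimal schedule with loss $A^*$ and spending $S^*$. Let $\xi>0$ and $B=\mathbb ES^*+\xi$. Choose $W$ so that $W$ independent frames satisfy $\sum S^*\le WB$ with probability at least $1-\xi$. Draw blocks independently from the law conditioned on this event. The optimal schedules then form a $(B,W)$-plan.

Each block's law is within total variation distance $\xi$ of the product law, and costs per frame are at most $(L+2)T$. Let $m^*$ be the infimum in the statement. Every policy has expected average $A_f+S_f$ at least $m^*-(L+2)T\xi$. Achievability bounds this average by $\rho(\mathbb EA^*+T\xi+B)+\Gamma+o(1)$. Let $K\to\infty$ and then $\xi\to0$. ∎

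**Lemma 1.** The function $z_t(h)$ is nonincreasing, takes values in $[0,1]$, and satisfies $g_t(y)=g_t(1)+\int_y^1z_t(h)\,dh$ for $y\le1$. Let $w_t(h)$ be the holding of copy $h$, capped at $1$, and let $\bar y=\int_0^1w_t(h)\,dh\le y_t$. Monotonicity of $z_t$ gives
$$g_t(y_t)-g_t(1)\le\int_{\bar y}^1z_t(h)\,dh\le\int_0^1(1-w_t(h))z_t(h)\,dh.$$
So the cost is at most $\sum_tg_t(1)$ plus the integral of the copies' costs.

Now stack the contracts of an optimal schedule, with longer ones underneath. A contract of quantity $q_I$ occupies the heights $[v_I,v_I+q_I)$, where $v_I$ is the total quantity on periods strictly containing $I$. At each height $h$ the contracts present are disjoint, and they cover exactly the slots whose holding exceeds $h$. Hence $\mathrm{OPT}$ is at least $\sum_tg_t(1)$ plus the integral of the P3 benchmarks. Since $g_t(1)\ge0$, the lemma follows. ∎

## Appendix B. Proof of Theorem 2

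Call the values of $r$ before and after level $\ell$ is processed its *inflow* and *outflow*. The outflow of level $0$ is $z_t$.

During a level-$\ell$ period, no $x_j$ with $j>\ell$ decreases. The level-$\ell$ holding is thus at least $x_\ell\prod_{j>\ell}(1-x_j)$, and the total holding is at least $1-\prod_\ell(1-x_\ell)$. Unrolling the recursion for $r$ shows that the cost in each slot is at most the outflow of the highest level.

**Lemma 2.** Consider $N$ consecutive level-$\ell$ periods, with initial backlog $u^\circ$, total inflow $\mathrm{In}$ and total outflow $\mathrm{Out}$. Then
$$\mathrm{Out}\le(1+\pi_\ell)\,\mathrm{In}+c_\ell\,\varphi_\ell(u^\circ)/\eta, \tag{2}$$
$$\mathrm{Out}\le(1+\pi_\ell)(1+\delta)Nc_\ell+U_\ell c_\ell. \tag{3}$$

*Proof.* Drop the subscript and scale so that $c=1$. Put $d=1+\delta$ and $\Psi=\varphi/\eta$, so that $\Psi'=\varphi+\pi$.

If a period ends with backlog $u$ before draining, its increments $\Delta$ sum to $\varphi(u)$. We claim that
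$$\varphi(u)\le\Psi(u)-\Psi((u-d)^+). \tag{4}$$
For $u\le d$ this holds because $\eta\le1$. For $u>d$, the right side equals $\pi e^{\eta u}(1-e^{-\delta})/\eta$. This is at least $\pi e^{\eta u}$, because $1-e^{-\delta}\ge\delta/(1+\delta)$.

Suppose that a slot with inflow $r$ moves the backlog from $u$ to $u'\le u+r$. Then
$$(1-\varphi(u'))r+\Psi(u')-\Psi(u)\le(1+\pi)r.$$
Summing this over slots and (4) over periods proves (2).

For (3), let $\chi(u)=(1+\pi)u-\Psi(u)$. Then $\chi'=1-\varphi$ and $0\le\chi\le U$. In every slot,
$$(1-\varphi(u'))r\le\chi(u')-\chi(u),$$
since either $u'=u+r$ or $\varphi(u')=1$. At the end of a period, (4) shows that $\varphi(u)$ plus the decrease of $\chi$ is at most $(1+\pi)d$. Summation proves (3). ∎

For $\ell\in\mathcal A\cup\{0\}$, let $R_\ell$ be the set of slots outside all $I\in\mathcal I$ with $\tau(I)>\ell$. Let $Y_\ell$ be the total outflow of level $\ell$ on $R_\ell$. Then $Y_0\le Z+\sum_{\tau(I)=0}p_0|I|$.

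Let $\ell$ be active, with predecessor $\ell'$ in $\mathcal A\cup\{0\}$. The set $R_{\ell'}$ is a union of level-$\ell$ periods. Each of its maximal runs starts either at the beginning of the frame, where $u^\circ=0$, or just after some $I$ with $\tau(I)\ge\ell$. Apply (2) to these runs, and apply (3) to each $I$ with $\tau(I)=\ell$. Together these sets make up $R_\ell$, so
$$Y_\ell\le(1+\pi_\ell)\Big[Y_{\ell'}+\frac{c_\ell}{\eta}\,\#\{I:\tau(I)\ge\ell\}+\sum_{\tau(I)=\ell}\big((1+\delta)p_\ell|I|+U_\ell c_\ell\big)\Big].$$
At the highest level, $R_\ell$ is the whole frame. Unroll the inequality, and use that the $c_\ell$ over active $\ell\le\tau(I)$ sum to at most $2c_{\tau(I)}$. ∎

## Appendix C. Upper Bounds in Theorem 3

Fix $\varepsilon$ with $\Phi(\varepsilon)\le1/2$. We tune Algorithm 2 to have ratio $1+O(\varepsilon)$ in P3. Lemma 1 and Theorem 1(i) then bound $\rho_{\rm late}$ as $\varepsilon\downarrow\varepsilon^*$. Since $\Phi$ is nonincreasing, the range $1/100<\varepsilon<1$ follows from the case $\varepsilon=1$.

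**Case $\varepsilon\le1/100$.** Let $\ell_i$ be the first level with $p_{\ell_i}\le(1+\varepsilon)^{-i}$, for all $i=0,\dots,m$ for which one exists. For $1\le i<m$, put $s_i=2^{\ell_{i+1}-\ell_i}$. The interval $[\ell_i-1,\ell_{i+1}]$ is an $\varepsilon$-drop of weight $e^{-2\varepsilon s_i}\le1/2$. Hence
$$s_i\ge1/(3\varepsilon). \tag{5}$$
By (1), $p_{\ell_{i+1}}\ge p_{\ell_i}/(2+2\varepsilon)$, so $c_{\ell_{i+1}}\ge2c_{\ell_i}$. The drops with even $i$ therefore form a chain, as do those with odd $i$. It follows that $\sum_ie^{-2\varepsilon s_i}\le1$.

Take $\delta=\varepsilon$, $\mathcal A=\{\ell_1,\dots,\ell_{m-1}\}$ and $\pi_{\ell_i}=\varepsilon e^{-2\varepsilon s_i}$. Then $\prod(1+\pi_\ell)\le e^\varepsilon$. By (5),
$$H_{\ell_i}\le\frac2\varepsilon\Big(\ln\frac2\varepsilon+2\varepsilon s_i+2\Big)=O\big(s_i\ln(1/\varepsilon)\big).$$

Consider a benchmark contract $I$ of level $b$, and let $j$ be the largest index with $\ell_j\le b$. Then $p_b>(1+\varepsilon)^{-j-1}$. Set $\tau(I)=\ell_{j-3}$ if $j\ge4$, and $\tau(I)=0$ otherwise. In both cases $p_{\tau(I)}\le(1+\varepsilon)^4p_b$. In the first case, with $i=j-3$,
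$$|I|/2^{\tau(I)}\ge s_is_{i+1}s_{i+2}\ge s_i/(9\varepsilon^2).$$
So $H_{\tau(I)}c_{\tau(I)}=O(\varepsilon^2\ln(1/\varepsilon))\,p_{\tau(I)}|I|$. Theorem 2 gives ratio $1+O(\varepsilon)$.

**Case $\varepsilon\ge1$.** Build a set $\mathcal S$ of levels downward from $L$. After $b$, include the largest level of cost at most $c_b/2$, if there is one. For any level $a$, let $a^+$ be the least member of $\mathcal S$ with $a^+\ge a$. Then $c_{a^+}<2c_a$. Enlarging contracts and discarding nested ones, we may assume at a factor of $2$ that the benchmark uses only levels in $\mathcal S$.

Let $b\in\mathcal S$. If $p_0<(1+\varepsilon)p_b$, assign level-$b$ contracts to level $0$. Otherwise, let $a=a(b)$ be the largest level with $p_a\ge(1+\varepsilon)p_b$. Put $s_b=2^{b-a}$ and assign these contracts to $\tau=a^+\le b$. By (1), $p_a\le2(1+\varepsilon)p_b$.

Let $\mathcal A$ be the set of positive assigned levels, let $\delta=1$, and let $\pi_\ell$ be the sum of $e^{-2s_b}$ over the $b$ assigned to $\ell$. The drops $[a(b),b]$ of a given length $k$ split into $k$ chains according to $b\bmod k$. Therefore
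$$\sum_\ell\pi_\ell\le\sum_{k\ge1}\frac k2\,e^{-2^k}<1.$$
For a level-$b$ contract $I$ assigned to $\tau=a^+$, we have $H_\tau\le4s_b+6\le7s_b$ and $c_\tau\le2p_a|I|/s_b$. Its term in Theorem 2 is thus at most $16p_a|I|\le32(1+\varepsilon)c_b$. The same bound holds for the other contracts. The ratio is at most $64e(1+\varepsilon)$.

**The advance rule.** Suppose that the late policy buys $q$ units of a level-$\ell$ period during slot $t$. The part of the period after $t$ is tiled by periods of distinct levels below $\ell$, none of which has begun. Order $q$ units of each of them instead. The shortfall in slot $t$ costs at most $qc_0$. When $\theta<2$, the total is at most
$$q\Big(c_0+\sum_{j<\ell}c_j\Big)\le qc_\ell\sum_{i\ge1}(\theta/2)^i=\frac{\theta}{2-\theta}\,qc_\ell.$$
This proves the general bound.

For a gradual curve, write $\theta=1+x$ with $x\le1/2$. Then $\theta/(2-\theta)\le1+4x\le3$. For $x>0$ and $\varepsilon=\min\{x,1/3\}$, the steepest single step is an $\varepsilon$-drop of weight at least $e^{-2/3}>1/2$. Hence $\varepsilon^*\ge2x/3$. So $\rho_{\rm adv}\le1+(6+3C)\varepsilon^*$, and we enlarge $C$. ∎

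## Appendix D. Lower Bound in Theorem 3

A rent $z\in[0,1]$ is realized by one task with options $(0,1)$ in the cloud and $(z,0)$ at the edge. With $\lambda=1$, this gives $g_t(y)=z(1-y)^+$ if the task is divisible. If it is indivisible, $g_t$ is no smaller and has the same values at $y=0$ and $y=1$. The offline schedules below use only these two values. By Theorem 1(ii), it suffices to construct hard distributions for P3.

Choose $z\in(0,1]$ and $q_0,\dots,q_{L-1}\in[0,1]$. The frame is *alive*. In each alive level-$(j+1)$ period, the first half is alive, and the second half is alive with probability $q_j$, independently. Alive slots have rent $z$ and all other slots have rent $0$. An alive level-$\ell$ period has expected total rent
$$\mu_\ell=z\prod_{j<\ell}(1+q_j).$$

**Lemma 3.** If $\kappa\ge1$ and $\mu_\ell\le\kappa c_\ell$ for all $\ell$, then every online policy has expected cost at least $\mu_L/\kappa$.

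*Proof.* Early orders can be postponed to the first slot of their period. Consider a level-$\ell$ purchase in slot $t$. The rest of its period consists of second halves of distinct levels $j<\ell$. The coins of these halves and of their subperiods are independent of the history. So the conditional expected rent from $t$ to the end of the period is at most
$$z+\sum_{j<\ell}q_j\mu_j=\mu_\ell\le\kappa c_\ell.$$
Since $z_t(1-y_t)^+\ge z_t-z_ty_t$, the expected rent paid is at least $\mu_L$ minus $\kappa$ times the expected contract payments. Rearranging and using $\kappa\ge1$ gives the claim. ∎

For an interval $[a,b]$, let
$$\gamma_{a,b}=\prod_{j=a}^{b-1}q_j^{\,2^{b-1-j}}.$$
This is the probability that all level-$a$ subperiods of an alive level-$b$ period are alive.

**Lemma 4.** Let $R>1$. Suppose that intervals $[a_i,b_i]$ satisfy $b_i\le a_{i+1}$ and $2^{b_i-a_i}\mu_{a_i}\ge Rc_{b_i}$. Then
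$$\mathbb E\,\mathrm{OPT}\le\mu_L\Big[\frac1R+\Big(1-\frac1R\Big)\exp\Big(-\sum_i\gamma_{a_i,b_i}\Big)\Big].$$

*Proof.* Work downward from the frame. Buy a level-$b_i$ period if it is still uncovered and all its level-$a_i$ subperiods are alive. Pay rent on the slots left uncovered.

For $\ell$ not strictly inside an interval, let $v_\ell\mu_\ell$ be the expected cost of this rule on an alive, uncovered level-$\ell$ period. Then $v_0=1$, and $v_\ell$ is unchanged between intervals. For an interval $[a,b]$, write $s=2^{b-a}$ and $\gamma=\gamma_{a,b}$. The expected number of alive level-$a$ subperiods is $\mu_b/\mu_a$, so
$$v_b\mu_b=\gamma c_b+(\mu_b/\mu_a-\gamma s)\,v_a\mu_a.$$
Put $\hat\gamma=\gamma s\mu_a/\mu_b$, which lies in $[\gamma,1]$. Then $v_b\le(1-\hat\gamma)v_a+\hat\gamma/R$, and hence $(v_b-1/R)^+\le e^{-\gamma}(v_a-1/R)^+$. Iterate over the intervals. ∎

Now fix $\varepsilon<\varepsilon^*$ and an $\varepsilon$-chain of weight greater than $1/2$.

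**Case $\varepsilon\le1$.** We arrange that $\kappa=1$, $R\ge1+\varepsilon/3$ and $\sum\gamma\ge1/3$. Since $1-e^{-1/3}>1/4$, Lemmas 3 and 4 then give
$$\text{online cost}\ge\mu_L,\qquad\mathbb E\,\mathrm{OPT}\le(1-\varepsilon/16)\mu_L. \tag{6}$$

Suppose first that $p_j>\frac32p_{j+1}$ for some $j$. Take $z=\frac32p_{j+1}$, with $q_i=1$ for $i<j$, $q_j=1/3$, and $q_i=0$ for $i>j$. Then $\mu_\ell\le c_\ell$ for $\ell\le j$, and $\mu_\ell=c_{j+1}\le c_\ell$ for $\ell>j$. The interval $[j,j+1]$ has $R=3/2$ and $\gamma=1/3$.

Otherwise the curve is gradual. Take $z=1$ and $q_j=2p_{j+1}/p_j-1\ge1/3$, so that $\mu_\ell=c_\ell$. Let $R=1+\varepsilon/3$. If some step has $p_j/p_{j+1}\ge R$, use that step alone. If none does, shorten each drop $[a,b]$ to the first $b'$ with $p_a\ge Rp_{b'}$. Then $p_a/p_{b'}<R^2$. Since $2x-1\ge x^3$ on $[2/3,1]$,
$$\gamma_{a,b'}\ge\Big(\prod_{j=a}^{b'-1}q_j\Big)^{2^{b'-a-1}}\ge R^{-3\cdot2^{b'-a}}\ge\exp(-\varepsilon2^{b-a}).$$
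These probabilities sum to more than $1/2$.

Thus $\rho_{\rm late}\ge1+\varepsilon/16$. For $1<\varepsilon<64$, applying this case with $\varepsilon=1$ gives $\rho_{\rm late}\ge1+\varepsilon/1024$.

**Case $\varepsilon\ge64$.** Keep every third drop, choosing the residue class of largest weight, which exceeds $1/6$. The cost at the start of each kept drop is at least four times the cost at the end of the preceding kept drop. By (1), every drop has $s=2^{b-a}\ge1+\varepsilon$. Shorten each kept drop to $[a,b-2]$. Its price ratio is then at least $R=(1+\varepsilon)/4$.

Take $z=1$. For $a\le j<b-2$ in a shortened drop, put
$$q_j=\max\{c_{j+1}/c_j-1,\ 2^{a-j-1}\}.$$
For all other $j$, choose $q_j$ so that $\mu_{j+1}=\max\{\mu_j,c_{j+1}\}$. By induction $\mu_j\ge c_j$, so (1) gives $q_j\in[0,1]$.

Across a shortened drop, $\mu_j/c_j$ grows by a factor of at most $\prod_{i\ge1}(1+2^{-i})<4$. It does not grow elsewhere, and the spacing of the kept drops returns it to $1$ before the next one starts. Hence $\kappa=4$ is valid, and $\mu_a=c_a$ at the start of every kept drop.

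With $k=b-2-a$, we have
$$\gamma_{a,b-2}\ge\prod_{i=1}^k2^{-i2^{k-i}}\ge2^{-2^{k+1}}=2^{-s/2}\ge e^{\varepsilon/2}e^{-s}.$$
So $\sum\gamma\ge e^{\varepsilon/2}/6\ge\ln R$. Lemma 4 gives $\mathbb E\,\mathrm{OPT}\le2\mu_L/R$, and Lemma 3 gives online cost at least $\mu_L/4$. Therefore
$$\rho_{\rm late}\ge(1+\varepsilon)/32\ge1+\varepsilon/64.$$
Letting $\varepsilon\uparrow\varepsilon^*$ completes the proof. ∎

## Appendix E. Proof of Theorem 4

**(i)** All losses and distributions in Algorithm 3 are deterministic functions of the input. The quantity $C_I(v)$ is the expected cost incurred on $I$ by its own level and the lower ones, starting from base $v$, minus $\sum_{t\in I}g_t(1)$. By induction $0\le C_I(v)\le|I|(1-v)$, so $\Lambda_I(v,y)\in[0,|I|]$.

With $N$ actions, $n$ rounds and losses in $[0,1]$, suitably tuned exponential weights has regret at most $\sqrt{n\ln N/2}$ [14, Theorem 2.2]. Here $n=2^k$ and $N\le2^k+1$. Between restarts, every copy therefore has regret at most $\sqrt{k2^{-k}}$ per slot.

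Take an optimal schedule whose holdings never exceed $1$. Replace each contract $I$ by the same quantity of its level-$\tau(I)$ subperiods, using the spot market when $\tau(I)=0$. This adds at most $\omega T$. For each active $\ell$, the cumulative holding from levels at least $\ell$ is now constant on every level-$(\ell+k)$ period.

Round all cumulative holdings by $y\mapsto2^{-k}\lfloor2^ky+\xi\rfloor$, with a single $\xi$ uniform on $[0,1)$. This preserves their order and their expectations, and it moves each by at most $2^{-k}$. For some $\xi$, the cost thus rises by at most $2^{-k}T$.

In the resulting schedule, the base $v_I$ and the target $y_I$ at level $\ell$ are constant between restarts. Summing the regret bounds over the level-$\ell$ periods gives
$$\sum_IC_I(v_I)\le\sum_I\Big[P_I|I|(y_I-v_I)+\sum_JC_J(y_I)\Big]+T\sqrt{k2^{-k}}.$$
The target at one active level is the base at the next lower one. These inequalities telescope, which proves (i).

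**(ii)** If $\varepsilon^*=0$, the curve is constant and spot purchases are optimal. Otherwise take $\varepsilon=2\varepsilon^*$. If $\varepsilon>1/100$, buying only on the spot costs at most $\mathrm{OPT}+T$, which suffices.

For $\varepsilon\le1/100$, use the levels $\ell_i$ of Appendix C. Put $k=\lceil5\log_2(1/\varepsilon)\rceil$ and $N=\lceil2\varepsilon^{-1}\ln(1/\varepsilon)\rceil$. Activate those $\ell_i$ with $1\le i\le N$ and $\ell_i\le L-k$.

By (5), each gap $\ell_{i+1}-\ell_i$ with $i\ge1$ is at least $\frac34\log_2(1/\varepsilon)$. So seven consecutive gaps span at least $k$ levels. Every level-$b$ period therefore has
$$p_{\tau(I)}\le\max\{(1+\varepsilon)^8p_b,\ (1+\varepsilon)^{-N}\}.$$
Since $(1+\varepsilon)^{-N}\le\varepsilon$, we get $\omega=O(\varepsilon)$. Also $(N+1)\sqrt{k2^{-k}}=O(\varepsilon)$. Apply (i) and Theorem 1(i).

**(iii)** For a gradual curve, (6) holds with $\mu_L=c_L=Tp_L$. Apply Theorem 1(ii) with $\rho=1$, and let $\varepsilon\uparrow\varepsilon^*$. ∎

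## References

[1] H. Ma, Z. Zhou, X. Zhang, and X. Chen, "Towards carbon-neutral edge computing: Greening edge AI by harnessing spot and future carbon markets," arXiv:2304.11374, 2023.

[2] Y. Yao, L. Huang, A. Sharma, L. Golubchik, and M. Neely, "Data centers power reduction: A two time scale approach for delay tolerant workloads," in *Proc. IEEE INFOCOM*, 2012.

[3] J. Jiang, "Constrained online two-stage stochastic optimization: Near optimal algorithms via adversarial learning," arXiv:2302.00997, 2023.

[4] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," in *Proc. IEEE CDC*, 2010.

[5] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu, "Online learning with sample path constraints," *J. Mach. Learn. Res.*, vol. 10, 2009.

[6] A. Meyerson, "The parking permit problem," in *Proc. IEEE FOCS*, 2005.

[7] C. Coester and A. Turoczy, "Primal-dual online algorithms for the parking permit problem," in *Proc. ESA*, 2026, arXiv:2607.08262.

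[8] W. Wang, B. Li, and B. Liang, "To reserve or not to reserve: Optimal online multi-instance acquisition in IaaS clouds," arXiv:1305.5608, 2013.

[9] Z. Lotker, B. Patt-Shamir, and D. Rawitz, "Rent, lease, or buy: Randomized algorithms for multislope ski rental," *SIAM J. Discrete Math.*, vol. 26, 2012.

[10] N. Buchbinder and J. Naor, "The design of competitive online algorithms via a primal-dual approach," *Found. Trends Theor. Comput. Sci.*, vol. 3, 2009.

[11] M. Kapralov and R. Panigrahy, "Prediction strategies without loss," in *Proc. NIPS*, 2011.

[12] A. Daniely and Y. Mansour, "Competitive ratio versus regret minimization: Achieving the best of both worlds," arXiv:1904.03602, 2019.

[13] T. Lu, M. Chen, and L. L. H. Andrew, "Simple and effective dynamic provisioning for power-proportional data centers," *IEEE Trans. Parallel Distrib. Syst.*, vol. 24, 2013.

[14] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.
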